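# Optimal approximation of oracle generalized least squares in a semiparametric latent factor model with heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression for $n$ subjects observed at $T$ time points, where the errors combine latent factors with subject-specific stationary noise. Zhang, Zhou and Wang (2021) stated a bound on the distance between a feasible estimator and the oracle generalized least squares (GLS) estimator in this model. We determine the minimax order of that distance. If the mixing coefficient at lag $h$ is at most $\exp(-C_1h^r)$, the order is $(\ln T)^{1/(2r)}/(T\sqrt n)$ whenever $T^{-r}\ln n$ stays below a constant smaller than $2C_1$. An explicit estimator attains it, without symmetric errors, smooth loadings or a growing sieve. The constant $2C_1$ is sharp: beyond it, there are submodels on which no estimator improves on ordinary least squares, although the oracle does. The earlier bound is thereby improved wherever it exceeds our rate, and shown to fail wherever it is of smaller order.

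*AMS 2020 subject classifications:* primary 62H25; secondary 62M10, 62C20.

*Keywords:* Bias correction; Efficient estimation; Heteroscedasticity; Latent factor model; Minimax rate.

## 1. Introduction

Environmental monitoring, genomics and finance produce large collections of time series that move together but have very different noise levels. A convenient regression model for such data is
$$
y_{it}=z_{it}^\top\beta+g_i^\top f_t+u_{it},\qquad i\in\{1,\dots,n\},\ t\in\{1,\dots,T\}.\tag{1}
$$
Here $\beta\in\mathbb R^p$, the process $f_t\in\mathbb R^K$ is latent, and each subject has its own noise law. In the semiparametric factor models of Connor and Linton [5] and Fan et al. [9], observed covariates $x_i$ explain all or part of the loading $g_i$. Projection on a sieve in $x_i$ then recovers the factors [4,9] and yields $\sqrt{nT}$-consistent estimators of $\beta$ [12].

Efficient estimation also requires weighting the subjects. For $g_i=g(x_i)$, Zhang et al. [22] proposed a two-stage estimator and compared it with the oracle GLS estimator $\tilde\beta$ based on time averages. Their main efficiency result, Theorem 2 of [22], bounds the distance by a multiple of $\vartheta/\sqrt{nT}$, where
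$$
\vartheta=\frac{\sqrt J}{n}+\frac1{\sqrt n}+\frac1T+\frac{p\sqrt J}{\sqrt{n^{1-2\alpha_0}T}}+\frac1{J^{(\kappa-1)/2}}.\tag{2}
$$
In (2), $J=o(n^{1/2-\alpha_0})$ is the sieve dimension, $\kappa\ge4$ measures smoothness, and $\alpha_0\in[0,1/2)$ measures the overlap between regressors and loadings. No relation between $n$ and $T$ is imposed.

The $n$ weights, however, are incidental parameters in the sense of Neyman and Scott [16]. Their estimates are correlated with the errors they multiply, and the resulting bias does not average out over subjects. Other analyses of estimated weights therefore limit the growth of the cross-section; see Bai and Liao [2] and Guerre and Wang [10]. Bai et al. [1, Section 2.3] show that, with skewed errors, ordinary feasible GLS needs $n=o(T)$ even for a diagonal covariance matrix. They leave the removal of this bias open.

In this paper, we find how well, and for which $n$ and $T$, the oracle of [22] can be matched. Suppose that the mixing coefficients are at most $\exp(-C_1h^r)$, and put
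$$
\epsilon_T=\{(\ln T)^{1/r}/T\}^{1/2}.
$$
We first construct an estimator for which $\vartheta$ is replaced by $\epsilon_T$, as long as $\ln n\le2(1-\eta)C_1T^r$ for a fixed $\eta>0$. All terms of (2) that involve $n$, $J$, $\kappa$ or $\alpha_0$ disappear. We then show that no estimator improves on $\epsilon_T$, so that the term $1/T$ in (2) cannot be correct. Finally, we prove that oracle efficiency is impossible once $\ln n\ge2(1+\eta)C_1T^r$. To our knowledge, neither the rate nor the threshold was known.

Our estimator uses projected principal components [9], instrumental variables in factor analysis [14], and a flat-top estimator of long run variances [17]. Its bias correction is related to the split-panel jackknife [6] and to cross-fitting with temporal gaps [19]. The new ingredient is an exact cancellation, due to stationarity, which leaves only the dependence between the two ends of each series.

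Section 2 describes the estimator, Section 3 gives the upper and lower bounds, and Section 4 treats inference. Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2. Methodology

### 2.1. The model and the oracle

We treat the regressors, covariates and loadings as nonrandom, and take $p$ and $K$ to be fixed and known. Let $Z_t$, $G$ and $F$ have rows $z_{it}^\top$, $g_i^\top$ and $f_t^\top$. With $\mathbb Z(b)=(Z_1b,\dots,Z_Tb)$, model (1) becomes
$$
Y=\mathbb Z(\beta)+GF^\top+U .
$$
A bar denotes an average over time. Define
$$
\Omega=T\operatorname{Var}(\bar f),\quad d_i=T\operatorname{Var}(\bar u_i),\quad D=\operatorname{diag}(d_1,\dots,d_n),\quad\Sigma=G\Omega G^\top+D .
$$
The oracle of [22, Eq. (6)] is
$$
\tilde\beta=(\bar Z^\top\Sigma^{-1}\bar Z)^{-1}\bar Z^\top\Sigma^{-1}\bar y .
$$
By the Woodbury identity,
$$
\Sigma^{-1}\bar Z=D^{-1}(\bar Z-G\Theta),\qquad\Theta=(\Omega^{-1}+G^\top D^{-1}G)^{-1}G^\top D^{-1}\bar Z.\tag{3}
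$$
Thus $\tilde\beta$ uses the responses only through the $(p+K)$-dimensional series $H^\top y_t$, where $H=D^{-1}(\bar Z,G)$ has rows $h_i^\top$. We will estimate this series with negligible bias and then apply GLS to it.

### 2.2. Two-stage estimation with an end-block correction

#### 2.2.1. First stage: a preliminary slope and three factor estimates

Let $\Phi$ be an $n$-row matrix containing a fixed number of basis functions evaluated at the $x_i$. Let $P_Z$ be the orthogonal projection on the columns of $\bar Z$, and $P_0$ the projection on those of $(I-P_Z)\Phi$. Divide the subjects into three nonrandom groups. For $a\in\{1,2,3\}$, let $P_a$ project on the columns of $\Phi$ after the rows outside group $a$ are set to zero.

Write $Y_b=Y-\mathbb Z(b)$ and $\bar Z^+=(\bar Z^\top\bar Z)^{-1}\bar Z^\top$. Let $\Pi_b$ project on the $K$ leading right singular vectors of $P_0Y_b$. Starting from $\hat\beta^{\rm OLS}=\bar Z^+\bar y$, apply the update
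$$
b\longmapsto b+T^{-1}\bar Z^+Y_b(I-\Pi_b)\mathbf 1\tag{4}
$$
$\lceil\log_2n\rceil$ times, and call the result $\check\beta$. For $a\in\{1,2,3\}$, let $\hat F_a$ contain the $K$ leading right singular vectors of $P_aY_{\check\beta}$.

#### 2.2.2. Second stage: a corrected GLS estimator

Fix an integer $L\ge4$ and put $m=\lfloor T/L\rfloor$. Divide the first $Lm$ time points into $L$ consecutive blocks of length $m$. A superscript $(k)$ refers to block $k$. Set
$$
\ell=\lceil(2C_1^{-1}\ln T)^{1/r}\rceil,\qquad M=\lfloor m/(2\ell)\rfloor .
$$
Divide the first $2\ell M$ entries of $v\in\mathbb R^m$ into $M$ consecutive batches of length $2\ell$. Let $v_s^+$ be the sum over batch $s$, and $v_s^-$ the sum over its first half. We estimate long run covariances by the bilinear form
$$
\langle v,w\rangle=\frac1{M\ell}\sum_{s=1}^M(v_s^+w_s^+-v_s^-w_s^-).
$$
For matrices with $m$ rows, $\langle\cdot,\cdot\rangle$ denotes the matrix of these values over pairs of columns.

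Place the blocks of $\hat F_a$ side by side in the $m\times LK$ matrix $\hat{\mathcal F}_a=(\hat F_a^{(1)},\dots,\hat F_a^{(L)})$, and put
$$
\hat\gamma_{aa'}(v)=\langle\hat{\mathcal F}_a,\hat{\mathcal F}_{a'}\rangle^{-1}\langle\hat{\mathcal F}_a,v\rangle .
$$
Let $\check e_i^\top$ be row $i$ of $Y_{\check\beta}$, and let $a>a'$ label the two groups that do not contain $i$. Define
$$
\begin{gathered}
\hat g_i^{(k)}=(I_K,\dots,I_K)\,\hat\gamma_{a1}(\check e_i^{(k)}),\qquad
\hat d_i^{(k)}=\big\langle\check e_i^{(k)},\ \check e_i^{(k)}-\hat{\mathcal F}_{a'}\hat\gamma_{aa'}(\check e_i^{(k)})\big\rangle,\\
\hat h_i^{(k)}=(\bar z_i^\top,\hat g_i^{(k)\top})^\top/\max(\hat d_i^{(k)},c_0),
\end{gathered}\tag{5}
$$
where $c_0$ is a lower bound for the $d_i$. Every block is regressed on the factors of all blocks. As a result, $\hat h_i^{(k)}$ is nearly the same function of the noise in block $k$ for each $k$.

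Block $k$ of the corrected series is
$$
\hat R_k=\frac1n\sum_{i=1}^n\Big\{\check e_i^{(k)}\hat h_i^{(k)\top}+\check e_i^{(L)}\big(\hat h_i^{(1)}-\hat h_i^{(L)}\big)^\top\Big\}.\tag{6}
$$
By stationarity, pairing the weights and noise of block $k$ creates the same bias as doing so in block $L$. These two biases cancel in (6). What remains pairs the weights of the first block with the noise of the last.

Finally, put
$$
\hat X=\frac1n\sum_i\hat h_i^{(1)}\bar z_i^\top,\qquad\hat S=\frac1L\sum_k\langle\hat R_k,\hat R_k\rangle,\qquad\bar R=\frac1{Lm}\sum_k\hat R_k^\top\mathbf 1,
$$
$$
\hat\beta=\check\beta+(\hat X^\top\hat S^{-1}\hat X)^{-1}\hat X^\top\hat S^{-1}\bar R.\tag{7}
$$
If any step is undefined, we return $\hat\beta^{\rm OLS}$.

**Algorithm 1** (End-block corrected estimator).

*Input:* the data, $\Phi$, $K$, $L$, $\ell$ and $c_0$.

1. Compute $\check\beta$ by (4), and then $\hat F_1,\hat F_2,\hat F_3$.
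2. Compute the weights (5) and the corrected series (6).
3. Take the GLS step (7).

*Output:* $\hat\beta$, $\hat X$ and $\hat S$.

## 3. Theoretical properties of the corrected estimator

### 3.1. Preliminaries

Fix constants $c_0\in(0,1/10]$, $C_0\ge4$ and $C_1,r>0$. Write $\zeta_i^2=1+\|g_i\|^2+T^{-1}\sum_t\|z_{it}\|^2$.

**Condition 1** (*Design*). The matrix $\Phi$ has at most $C_0$ columns, and $n^{-1}\sum_i\zeta_i^4\le C_0$. Moreover, $\bar Z^\top\bar Z\succeq c_0nI$, and $G^\top P_aG\succeq c_0nI$ for $a\in\{0,1,2,3\}$.

The covariates need only explain a nondegenerate part of the loadings. In particular, $g_i=g(x_i)+\gamma_i$ with a nonvanishing unexplained part $\gamma_i$ is allowed. Under Conditions 3, 5 and 6 of [22],
$$
G^\top P_0G\succeq G^\top G-C(n^{2\alpha_0}+nJ^{-\kappa})I,
$$
so a large fixed $J$ suffices. For i.i.d. covariates and groups of equal size, the same sieve bound and the law of large numbers cover $a\ge1$, with probability tending to one.

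**Condition 2** (*Dependence and tails*).

(i) The processes $(f_t),(u_{1t}),\dots,(u_{nt})$ are independent, centered and strictly stationary.

(ii) Each has strong mixing coefficients $\alpha(h)\le\exp(-C_1h^r)$ for $h\ge1$.

(iii) All their coordinates have $L^q$ norm at most $C_0q^{C_0}$ for every $q\ge2$.

(iv) $\operatorname{Var}(f_t)=I$, $\Omega\succeq c_0I$ and $\min_id_i\ge c_0$.

Part (i) is stronger than the uncorrelatedness stated in [22], and (iv) makes nondegeneracy of the long run variances explicit. Parts (ii) and (iii) are weaker than their counterparts there. In particular, [22] assumes *joint mixing*, that is, the bound in (ii) for the whole vector $(f_t,u_{1t},\dots,u_{nt})$.

### 3.2. Statistical guarantees

Throughout, $c$ and $C$ are positive constants depending only on $p,K,c_0,C_0,C_1,r,\eta$ and $L$.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold. Fix $\eta\in(0,1)$ and choose $L$ with $(1-3/L)^r\ge1-\eta/2$. Assume that*
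$$
\ln n\le2(1-\eta)C_1T^r.\tag{8}
$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta-C\exp\{-c(n\wedge T)^c\}$,*
$$
\|\hat\beta-\tilde\beta\|\le C\,\frac{\epsilon_T}{\sqrt{nT}}\,\{\ln(e/\delta)\}^C .
$$

For the lower bounds, call a design *separated* if it satisfies Condition 1 with $p=K=1$ and there is a set $\mathcal I$ of subjects such that

- $z_{it}=1$ and $g_i=0$ for $i\in\mathcal I$;
- $z_{it}=0$ for $i\notin\mathcal I$.

Write $n_1=|\mathcal I|\ge c_0n$. Such designs exist for all large $n$: let $\mathcal I$ be the odd indices, set $g_i=1$ elsewhere, take $\Phi=G$, and form the groups modulo 3.

**Theorem 2.** *For every separated design with $n,T\ge C$,*
$$
\inf_b\ \sup\ \Pr\Big(|b-\tilde\beta|\ge c\,\frac{\epsilon_T}{\sqrt{nT}}\Big)\ge\frac12 .
$$
*The infimum is over all estimators, and the supremum is over $\beta$ and the laws in Condition 2. The bound remains true if the noise is required to be Gaussian and joint mixing is imposed.*

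Hence $\epsilon_T/\sqrt{nT}$ is the minimax rate throughout the range (8), including its logarithmic factor.

**Remark 1.** Theorem 1 is strictly sharper than (2) whenever $n=o\{T/(\ln T)^{1/r}\}$. Since $J=o(n^{1/2-\alpha_0})$, it is also strictly sharper for $n=T^A$ whenever $A(1/2-\alpha_0)(\kappa-1)<1$.

When $\vartheta=o(\epsilon_T)$, no estimator satisfies the bound of [22] uniformly over its conditions. To see this, take $x_i$ uniform on $[0,1]$, $z_{it}=1\{x_i\le1/2\}$, and a smooth nonzero $g$ that vanishes on $[0,1/2]$. With the laws used to prove Theorem 2, the conditions of [22] hold with $\alpha_0=0$, its tail bounds being read with the usual leading constant. For example, $n=T^4$ and $J=T$ give $\vartheta=O(1/T)$, contrary to Theorem 2. The difficulty lies in estimating long run variances. The estimator used in [22] is written in the proof of its Lemma 11 as $T^{-2}\sum_{s,t}(f_t-\bar f)(f_s-\bar f)^\top$, which is identically zero.

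The next result shows that the constant in (8) cannot be increased. Put
$$
\theta_0=2c_0,\qquad v_0=\frac{1-2\theta_0}{\ln\{(1-\theta_0)/\theta_0\}}<\frac12 .
$$

**Theorem 3.** *Consider separated designs with $n\to\infty$ and $T\ge2$, bounded or not, such that*
$$
nT^{-3}\exp(-2C_1T^r)\to\infty.\tag{9}
$$
*There are submodels $\mathcal P_n$, satisfying Condition 2 and joint mixing, over which, uniformly,*
$$
\sqrt{n_1T}(\tilde\beta-\beta)\xrightarrow{d}\mathcal N(0,v_0),\qquad\sqrt{n_1T}(\hat\beta^{\rm OLS}-\beta)\xrightarrow{d}\mathcal N(0,1/2).
$$
*Yet for every sequence of estimators $b_n$ and every $x>0$,*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\Pr\big(\sqrt{n_1T}\,|b_n-\beta|>x\big)\ge\Pr\{|\mathcal N(0,1/2)|>x\}.
$$

On these submodels, ordinary least squares is asymptotically minimax. Its variance exceeds that of the oracle by the factor $1/(2v_0)$, which is arbitrarily large for small $c_0$. An estimator uniformly equivalent to $\tilde\beta$ would have the limit $\mathcal N(0,v_0)$, so Theorems 1 and 3 give the following threshold.

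**Corollary 1.** *Let $n,T\to\infty$. If $\limsup T^{-r}\ln n<2C_1$, some estimator satisfies $\sqrt{nT}(b_n-\tilde\beta)\to0$ in probability, uniformly under Conditions 1 and 2. If $\liminf T^{-r}\ln n>2C_1$, no estimator does, even for $p=K=1$.*

## 4. Inference based on the corrected estimator

The matrices in (7) also provide standard errors.

**Theorem 4.** *Under the assumptions of Theorem 1, as $n,T\to\infty$,*
$$
(T\hat X^\top\hat S^{-1}\hat X)^{1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,I_p),\qquad T\hat X^\top\hat S^{-1}\hat X\operatorname{Var}(\tilde\beta)\xrightarrow{p}I_p .
$$

Wald intervals based on $(T\hat X^\top\hat S^{-1}\hat X)^{-1}$ therefore have asymptotically correct coverage and the same length, to first order, as the oracle intervals.

## 5. Discussions

Under strong mixing, the number of subjects compatible with oracle efficiency is, on a logarithmic scale, the inverse square of the mixing bound at lag $T$. Beyond this point, a very weak dependence between the level of a series and its volatility at other times removes the benefit of weighting.

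Our benchmark is the time-averaged oracle of [22]. GLS based on all $nT$ observations can be more precise when the regressors vary over time. We keep $p$ fixed, use known values of $c_0,C_1,r$ for tuning, and do not optimize the power of $\ln(e/\delta)$. Theorem 2 of [22] also deduces a comparison of unconditional variances from its deviation bound. We prove no such comparison, since our moment bounds exclude a rare event; Theorem 4 is the distributional counterpart. The narrow range between (8) and (9) is left open.

## 6. Proofs of main theorems and technical results

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\mathbb F}$ for the Frobenius norm. We may assume that $n\wedge T$ exceeds a large constant when proving Theorem 1, since otherwise its statement is vacuous.

Write $X=O_\psi(\sigma)$ if $\|X\|_{L^q}\le Cq^C\sigma$ for all $q\ge2$, uniformly in all indices. These bounds add and multiply by the Minkowski and Hölder inequalities. By Markov's inequality, $X=O_\psi(\sigma)$ implies
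$$
\Pr\big[\|X\|>C\sigma\{\ln(e/\delta)\}^C\big]\le\delta.\tag{10}
$$
We use an event $\mathcal E$ with $\Pr(\mathcal E^c)\le C\exp\{-c(n\wedge T)^c\}$, and write $X=O_{\mathcal E}(\sigma)$ for $X1_{\mathcal E}=O_\psi(\sigma)$. If $X=O_{\mathcal E}\{(n\wedge T)^{-1/4}\}$, then by (10) we can shrink $\mathcal E$ so that $\|X\|$ is below any prescribed constant on it. We do this a bounded number of times.

A time-indexed random vector $v$ has *scale* $\sigma$ if $w^\top v=O_\psi(\sigma\|w\|)$ for all nonrandom $w$. On $\mathbb R^m$ we use two seminorms,
$$
|v|_*=\Big[\frac1{M\ell}\sum_s\{(v_s^+)^2+(v_s^-)^2\}\Big]^{1/2},\qquad|v|_\dagger=|v|_*+T^{-1/2}|\mathbf 1^\top v| .
$$
These notions apply columnwise to matrices. Finally, put
$$
\tau=\epsilon_T/\sqrt n,\quad\Delta=\beta-\check\beta,\quad N=U+\mathbb Z(\Delta),\quad e_i=Fg_i+u_i,\quad\mathcal F=(F^{(1)},\dots,F^{(L)}),
$$
where $u_i^\top$ is row $i$ of $U$.

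### 6.1. Proof of the main results

**Proof of Theorem 1.** Lemma 1 gives $d_i\le C$ and $\|\Omega\|\le C$. For any vectors $v,w$, Condition 1 and $P_0\bar Z=0$ give
$$
\|\bar Zv+Gw\|\ge\max\big\{\sqrt{c_0n}\,\|w\|,\ \sqrt{c_0n}\,\|v\|-C\sqrt n\,\|w\|\big\}.
$$
Thus all singular values of $(\bar Z,G)$ are of order $\sqrt n$, and all eigenvalues of $V=n^{-1}H^\top(\bar Z,G)$ are of order one. By (3) and $\Sigma\succeq D$,
$$
\|\Theta\|\le C,\qquad cnI\preceq(\bar Z-G\Theta)^\top D^{-1}(\bar Z-G\Theta)\preceq\bar Z^\top\Sigma^{-1}\bar Z\preceq CnI.\tag{11}
$$
Proposition 2 gives $\Delta=O_{\mathcal E}\{(nT)^{-1/2}\}$, and hence $\|\mathbb Z(\Delta)\|_{\mathbb F}=O_{\mathcal E}(1)$.

*Step 1: normalization.* Multiplying all $\hat h_i^{(k)}$ by one invertible matrix changes neither $\hat\beta$ nor $\hat X^\top\hat S^{-1}\hat X$. We may therefore use the normalization of Lemma 3. Put $X=n^{-1}H^\top\bar Z$. Lemma 3 and Proposition 1 give $\hat X-X=O_{\mathcal E}(\epsilon_T)$ and
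$$
\hat R_k=F^{(k)}(n^{-1}H^\top G+B)^\top+n^{-1}N^{(k)\top}H+E_k,
$$
where $B=O_\psi(\epsilon_T)$ does not depend on $k$, and $|E_k|_\dagger=O_{\mathcal E}(\tau)$.

Now multiply all weights by
$$
V\{V+(\hat X-X,B)\}^{-1}=I+O_{\mathcal E}(\epsilon_T).
$$
This turns $\hat X$ into $X$ and $n^{-1}H^\top G+B$ into $n^{-1}H^\top G$, exactly. Lemma 1 gives $|n^{-1}N^{(k)\top}H|_\dagger=O_{\mathcal E}(n^{-1/2})$, so this term changes by $O_{\mathcal E}(\tau)$. We may thus assume that
$$
\hat X=X,\qquad\big|\hat R_k-n^{-1}Y_{\check\beta}^{(k)\top}H\big|_\dagger=O_{\mathcal E}(\tau).\tag{12}
$$

*Step 2: whitening.* Put
$$
S=n^{-2}H^\top\Sigma H,\qquad A=n^{-1}S^{-1/2}H^\top,\qquad W=A\bar Z=S^{-1/2}X .
$$
Since $S\succeq V/n$, we have $\|S^{-1/2}\|\le C\sqrt n$. Since $A\Sigma A^\top=I$, both $\|A\|$ and $\|AG\|$ are bounded.

By (12), $\hat R_kS^{-1/2}$ is within $O_{\mathcal E}(\epsilon_T)$, in $|\cdot|_\dagger$, of block $k$ of
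$$
F(AG)^\top+U^\top A^\top+\mathbb Z(\Delta)^\top A^\top .
$$
The first two terms are independent and have scale one. The third has Frobenius norm $O_{\mathcal E}(1)$, so its blocks are $O_{\mathcal E}(\epsilon_T)$ in $|\cdot|_*$. Lemma 1 now yields
$$
S^{-1/2}\hat SS^{-1/2}=I+O_{\mathcal E}(\epsilon_T).\tag{13}
$$
The weight vectors for averaging over $Lm$ and over $T$ time points differ by $O(1/T)$ in Euclidean norm. Consequently, with $\xi=A(\bar y-\bar Z\check\beta)$,
$$
S^{-1/2}\bar R=\xi+O_{\mathcal E}(\epsilon_T/\sqrt T),\qquad\xi=O_{\mathcal E}(T^{-1/2}).\tag{14}
$$

*Step 3: comparison.* By (3), the columns of $\Sigma^{-1}\bar Z$ lie in the column space of $H$. Hence
$$
W^\top A=\bar Z^\top H(H^\top\Sigma H)^{-1}H^\top=\bar Z^\top\Sigma^{-1}.
$$
It follows that $W^\top W=\bar Z^\top\Sigma^{-1}\bar Z$ and $\tilde\beta-\check\beta=(W^\top W)^{-1}W^\top\xi$. On the other hand,
$$
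\hat\beta-\check\beta=(W^\top QW)^{-1}W^\top QS^{-1/2}\bar R,\qquad Q=S^{1/2}\hat S^{-1}S^{1/2}=I+O_{\mathcal E}(\epsilon_T).
$$
By (11), the singular values of $W$ are of order $\sqrt n$. Thus $(W^\top QW)^{-1}W^\top Q$ differs from $(W^\top W)^{-1}W^\top$ by $O_{\mathcal E}(\tau)$. Together with (14), this gives $\hat\beta-\tilde\beta=O_{\mathcal E}(\epsilon_T/\sqrt{nT})$. Apply (10). □

In the next two proofs, the $f_t$ are independent random signs, and the noise outside $\mathcal I$ is i.i.d. standard normal. In a separated design,
$$
\tilde\beta=\sum_{i\in\mathcal I}d_i^{-1}\bar y_i\Big/\sum_{i\in\mathcal I}d_i^{-1}.\tag{15}
$$
Let $\rho(h)$ be the maximal correlation between the past and the future at lag $h$. We use three standard facts. First, $\alpha(h)\le\rho(h)/4$. Second, the coefficient $\rho(h)$ of a vector of independent processes is the maximum of their coefficients [3]. Third, for Gaussian processes the maximal correlation is the supremum over linear functions [13]. Joint mixing therefore follows once each subject satisfies $\rho(h)\le\exp(-C_1h^r)$.

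**Proof of Theorem 2.** Set $\beta=0$, $\ell_1=\lfloor\{\ln T/(4C_1)\}^{1/r}\rfloor$ and $\theta=\frac14\sqrt{\ell_1/T}\asymp\epsilon_T$. Let $Q_0$ and $Q_1$ be the laws of
$$
\xi_t\qquad\text{and}\qquad\xi_t+\frac{\sqrt\theta}{\ell_1}\sum_{j=0}^{\ell_1-1}\xi'_{t-j},
$$
where all $\xi_t,\xi_t'$ are independent standard normal variables. The covariance under $Q_1$ is $I+\theta\Gamma$, with $\Gamma_{st}=(\ell_1-|s-t|)_+/\ell_1^2$ and $0\preceq\Gamma\preceq I$. Hence $\rho(h)=0$ for $h\ge\ell_1$, while for smaller $h$,
$$
\rho(h)\le\theta\le T^{-1/4}\le\exp(-C_1\ell_1^r).
$$
Also $d_i=1$ under $Q_0$, and $d_i\in[1+\theta/2,1+\theta]$ under $Q_1$. Both laws are admissible.

On $T$ consecutive coordinates, $\|\Gamma\|_{\mathbb F}^2\le T/\ell_1$. The Kullback–Leibler divergence of $Q_1$ from $Q_0$ is therefore at most $\theta^2T/(4\ell_1)=1/64$. By Pinsker's inequality, their total variation distance on these coordinates is below $0.1$.

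Assign one of the two laws to each $i\in\mathcal I$ by independent fair coins. Decompose each $T$-dimensional law into the common part $Q_0\wedge Q_1$ and a remainder. Call a subject *ambiguous* if its observations are drawn from the common part. Given the data and the set of ambiguous subjects, the coins of those subjects are still independent and fair.

A subject is ambiguous and has $\sqrt T\bar u_i\ge1$ with probability at least $0.158-0.1$. The same holds for $\sqrt T\bar u_i\le-1$. With probability $1-O(1/n_1)$, there are at least $n_1/20$ subjects of each kind. Whatever the value of the estimator $b$, at least $n_1/20$ ambiguous subjects then have $|\bar u_i-b|\ge T^{-1/2}$.

Condition also on the coins of all other subjects. The sum $\sum_{i\in\mathcal I}(\bar u_i-b)/d_i$ becomes a constant plus at least $n_1/20$ independent signs, with coefficients of size at least $\theta/(8\sqrt T)$. By Erdős [8], a sum of $j$ independent signs with coefficients of size at least $x$ falls in any open interval of length $2x$ with probability at most $j^{-1/2}$.

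By (15), the event $|b-\tilde\beta|<c_1\theta/\sqrt{n_1T}$ confines our sum to an interval of length $2c_1\theta\sqrt{n_1/T}$. Its probability is therefore at most $C(c_1+n_1^{-1/2})$, which is below $1/2$ for small $c_1$ and large $n$. The same bound holds for at least one fixed assignment of laws. □

**Proof of Theorem 3.** Put
$$
\beta_n=\min\{cT^{-2}\exp(-C_1T^r),\ (n_1T)^{-1/4}\},
$$
with $c$ small. By (9), $\sqrt{n_1T}\beta_n\to\infty$, $T^6/n_1\to0$ and $T\beta_n^2\to0$.

In $\mathcal P_n$, the responses of subject $i\in\mathcal I$ have the law $Q_{\theta_i,\beta}$ of Lemma 4, where $|\beta|\le\beta_n$, $\theta_i\in[\theta_0,1-\theta_0]$ and
$$
\Big|\frac1{n_1}\sum_i\theta_i-\frac12\Big|+\Big|\frac1{n_1}\sum_i\frac1{\theta_i}-\frac1{v_0}\Big|\le n_1^{-1/4}.\tag{16}
$$
For large $n$, Lemma 4 gives Condition 2, joint mixing, and $d_i=\theta_i+o(1)$ uniformly. By Lemma 1, the variables $\sqrt T\bar u_i$ have bounded fourth moments. The two normal limits follow from (15), (16) and Lyapunov's theorem.

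Now draw the $\theta_i$ independently and uniformly. Then (16) holds with probability tending to one, so it suffices to prove the lower bound in the mixed experiment. There the subjects in $\mathcal I$ are i.i.d. with mass function $q_\beta$, and the other subjects carry no information about $\beta$.

Fix $x_0\in\mathbb R$ and take $\beta=x_0/\sqrt{n_1T}$. By Lemma 4(iii), the likelihood ratio of subject $i$ against $\beta=0$ is
$$
1+2\beta s_i+\varrho_i,\qquad s_i=\sum_ty_{it},\qquad|\varrho_i|\le Cx_0^2T^3/n_1 .
$$
Under $q_0$, we have $\mathrm Es_i=0$, $\mathrm Es_i^2=T/2$ and $|s_i|\le T$. A likelihood ratio has mean one, so $\mathrm E\varrho_i=0$. Since $T^6/n_1\to0$, both $\sum_i\varrho_i$ and $\sum_i\varrho_i^2$ tend to zero in probability. A Taylor expansion shows that the full log likelihood ratio is
$$
x_0\,\frac{2\sum_is_i}{\sqrt{n_1T}}-x_0^2+o_P(1),\qquad\text{where}\quad\frac{2\sum_is_i}{\sqrt{n_1T}}\xrightarrow{d}\mathcal N(0,2).
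$$
The experiment is thus locally asymptotically normal with information 2. The local asymptotic minimax theorem [21, Theorem 3.11.5] bounds its minimax risk for the loss $1\{|\cdot|>x\}$ from below by the risk of an $\mathcal N(0,1/2)$ error. □

**Proof of Theorem 4.** We have $W^\top W=\{T\operatorname{Var}(\tilde\beta)\}^{-1}$, and (13) gives $\hat X^\top\hat S^{-1}\hat X=W^\top W+o_P(n)$. With (11), this proves the second assertion.

The vector $\sqrt T\bar Z^\top\Sigma^{-1}(G\bar f+\bar u)$ has covariance $W^\top W$, which is of order $n$. Its factor part has bounded variance, because $G^\top\Sigma^{-1}\bar Z=\Omega^{-1}\Theta$. By (3) and Lemma 1, the other part is a sum of independent terms with fourth moments at most $C\zeta_i^4$. Lyapunov's theorem gives asymptotic normality of $\tilde\beta$, and Theorem 1 transfers it to $\hat\beta$. □

### 6.2. Technical results

We use three published inequalities. For martingale differences $\xi_j$ and $q\ge2$, Rio [18] gives
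$$
\Big\|\sum_j\xi_j\Big\|_{L^q}^2\le(q-1)\sum_j\|\xi_j\|_{L^q}^2.\tag{17}
$$
Let $\alpha$ be the mixing coefficient between $\sigma(X)$ and $\mathcal G$, and let $X'$ be $\mathcal G$-measurable. The inequalities of McLeish [15] and Davydov (see [7]) give
$$
\|\mathrm E(X\mid\mathcal G)-\mathrm EX\|_{L^q}\le6\alpha^{1/(2q)}\|X\|_{L^{2q}},\qquad|\operatorname{Cov}(X,X')|\le8\alpha^{1-2/q}\|X\|_{L^q}\|X'\|_{L^q}.\tag{18}
$$

**Lemma 1.** *Assume Condition 2, and let $\mu,\mu'\in\mathbb R^n$ be nonrandom.*

(i) *$F$ and each $u_i$ have scale one, $U^\top\mu$ has scale $\|\mu\|$, and $F^\top F/T=I+O_\psi(T^{-1/2})$.*

(ii) *For $v,v'\in\mathbb R^m$,*
$$
|\langle v,v'\rangle|\le|v|_*|v'|_*,\qquad|v|_*\le C\epsilon_T\|v\|,\qquad|v|_\dagger\le C\|v\|.
$$
*If $v$ has scale $\sigma$, then $|v|_\dagger=O_\psi(\sigma)$. If also $v'$ has scale $\sigma'$ and is independent of $v$, then $\langle v,v'\rangle=O_\psi(\epsilon_T\sigma\sigma')$.*

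(iii) *We have*
$$
\langle\mathcal F,\mathcal F\rangle=I_L\otimes\Omega+O_\psi(\epsilon_T),\qquad\langle U^{(k)\top}\mu,U^{(k)\top}\mu'\rangle=\mu^\top D\mu'+O_\psi(\epsilon_T\|\mu\|\|\mu'\|).
$$

**Proof.** Suppose that $X_s$ is adapted to a filtration $(\mathcal G_s)_{s\ge0}$ and that, for all $q\ge2$ and $0\le h\le s$,
$$
\|\mathrm E(X_s\mid\mathcal G_{s-h})\|_{L^q}\le Cq^C\exp\{-C_1h^r/(4q)\}.\tag{19}
$$
Then $(X_s)$ has scale one. Indeed,
$$
X_s=\sum_{h=0}^{s-1}\{\mathrm E(X_s\mid\mathcal G_{s-h})-\mathrm E(X_s\mid\mathcal G_{s-h-1})\}+\mathrm E(X_s\mid\mathcal G_0).
$$
In $\sum_sw_sX_s$, apply (17) for each fixed $h$ and the triangle inequality to the last terms. Then use $\sum_h\exp\{-C_1h^r/(4q)\}\le Cq^{1/r}$.

(i) By (18), the bound (19) holds for $u_{it}$ and for the entries of $f_t$ and $f_tf_t^\top-I$. Applying (17) across subjects covers $U^\top\mu$.

(ii) The deterministic bounds follow from the Cauchy–Schwarz inequality, which gives $|v|_*^2\le3\|v\|^2/M$, and from $M\asymp\epsilon_T^{-2}$. If $v$ has scale $\sigma$, then $v_s^\pm/\sqrt\ell$ and $\mathbf 1^\top v/\sqrt T$ are $O_\psi(\sigma)$, which bounds $|v|_\dagger$. Finally, $\langle v,v'\rangle=w^\top v$ for a vector $w$ that depends only on $v'$ and has $\|w\|\le C\epsilon_T|v'|_*$. Condition on $v'$.

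(iii) Each entry of $\langle F^{(k)},F^{(k)}\rangle$, and each $\langle u_i^{(k)},u_i^{(k)}\rangle$, is an average of $M$ terms that are $O_\psi(1)$. Let $\mathcal G_s$ be generated by the process up to the end of batch $s$ of block $k$. The centered terms satisfy (19), so the average is within $O_\psi(\epsilon_T)$ of its mean.

That mean is a sum of autocovariances with weights $\{(2\ell-|h|)_+-(\ell-|h|)_+\}/\ell$. These weights lie in $[0,1]$ and equal one for $|h|\le\ell$. By (18), the autocovariances are at most $C\exp(-C_1|h|^r/2)$. The mean thus differs from $\Omega$, or from $d_i$, by at most
$$
C\exp(-C_1\ell^r/4)+C/T\le CT^{-1/2}.
$$
For $j<k$, the block $F^{(j)}$ is $\mathcal G_0$-measurable. By Hölder's inequality and (18), the terms of $\langle F^{(j)},F^{(k)}\rangle$ satisfy (19) without centering. This proves the first claim.

In the second claim, the diagonal terms give $\mu^\top D\mu'$ with the stated error. One half of the off-diagonal part is
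$$
\sum_j\mu_j'\Big\langle\sum_{i<j}\mu_iu_i^{(k)},\,u_j^{(k)}\Big\rangle .
$$
Its terms are martingale differences of size $O_\psi(\epsilon_T|\mu_j'|\|\mu\|)$, by (i) and (ii). Apply (17), and treat the other half in the same way. □

**Lemma 2.** *Assume Condition 1 and $I/2\preceq F^\top F/T\preceq2I$. Let $N_0$ be any $n\times T$ matrix with $\|P_aN_0\|\le c\sqrt{nT}$, for a small enough $c$. Let $\Gamma$ contain the $K$ leading left singular vectors of $P_a(GF^\top+N_0)$. Then the $K$th singular value is at least $\sqrt{nT}/C$, and $\|(G^\top\Gamma)^{-1}\|\le C/\sqrt n$. The $K$ leading right singular vectors span the column space of*
$$
F+N_0^\top\Gamma(G^\top\Gamma)^{-1}.
$$

**Proof.** By Weyl's inequality, the $K$th singular value is at least $\sqrt{c_0nT/2}-\|P_aN_0\|$. In particular, $P_a\Gamma=\Gamma$. The smallest singular value of $\Gamma^\top GF^\top$ is then at least $\sqrt{c_0nT/2}-2\|P_aN_0\|$. Since $\|F\|\le\sqrt{2T}$, the bound on the inverse follows. The right singular vectors span the columns of $FG^\top\Gamma+N_0^\top\Gamma$, which gives the last claim. □

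**Lemma 3.** *Assume Conditions 1 and 2. There are functions $\mathfrak h_i$, not depending on $k$, such that $h_{ik}^\circ=\mathfrak h_i(u_i^{(k)},F)$ satisfies*
$$
h_{ik}^\circ-h_i=O_\psi(\zeta_i\epsilon_T).
$$
*After all estimated weights are multiplied by one invertible matrix,*
$$
\hat h_i^{(k)}-h_{ik}^\circ=O_{\mathcal E}(\zeta_i^3\tau).
$$

**Proof.** Let $\mathcal A$ be the event $\|\langle\mathcal F,\mathcal F\rangle-I_L\otimes\Omega\|\le c_0/2$. It depends only on $F$, and we may assume $\mathcal E\subset\mathcal A$. Off $\mathcal A$, put $h_{ik}^\circ=h_i$. On $\mathcal A$, define $h_{ik}^\circ$ by (5), with $\mathcal F$ in place of every $\hat{\mathcal F}_a$ and $e_i$ in place of $\check e_i$. Since $F^{(k)}$ is a submatrix of $\mathcal F$, bilinearity gives
$$
\begin{aligned}
g_{ik}^\circ&=g_i+(I_K,\dots,I_K)\langle\mathcal F,\mathcal F\rangle^{-1}\langle\mathcal F,u_i^{(k)}\rangle,\\
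d_{ik}^\circ&=\langle u_i^{(k)},u_i^{(k)}\rangle-\langle u_i^{(k)},\mathcal F\rangle\langle\mathcal F,\mathcal F\rangle^{-1}\langle\mathcal F,u_i^{(k)}\rangle .
\end{aligned}
$$
These depend on $k$ only through $u_i^{(k)}$. By Lemma 1, they are within $O_\psi(\epsilon_T)$ of $g_i$ and $d_i$ on $\mathcal A$. The map $x\mapsto1/\max(x,c_0)$ is bounded and Lipschitz, so the first bound follows.

Right multiplication of each $\hat F_a$ by an invertible matrix leaves $\hat d_i^{(k)}$ unchanged and multiplies all $\hat g_i^{(k)}$ by one invertible matrix. Since $P_a$ has bounded rank, Lemma 1 and Proposition 2 give $\|P_aN\|=O_{\mathcal E}(\sqrt T)$. By Lemma 2, we may therefore take
$$
\hat F_a=F+n^{-1/2}U^\top\Psi_aA_a+A_a',\qquad\|A_a\|\le C,\qquad\|A_a'\|_{\mathbb F}=O_{\mathcal E}(n^{-1/2})
$$
on $\mathcal E$, where $\Psi_a$ is a nonrandom orthonormal basis of the range of $P_a$.

The matrix $n^{-1/2}U^\top\Psi_a$ has scale $n^{-1/2}$ and depends only on the noise in group $a$. The bounded matrix $A_a$ can be taken outside the bilinear form. The blocks of $A_a'$ are $O_{\mathcal E}(\tau)$ in $|\cdot|_*$. Also,
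$$
\|\check e_i-e_i\|\le\zeta_i\sqrt T\|\Delta\|=O_{\mathcal E}(\zeta_i/\sqrt n),\tag{20}
$$
and $e_i$ has scale $\zeta_i$. For $a\ne a'$ and $i$ outside group $a$, Lemma 1(ii) now gives
$$
\begin{aligned}
\langle\hat{\mathcal F}_a,\hat{\mathcal F}_{a'}\rangle-\langle\mathcal F,\mathcal F\rangle&=O_{\mathcal E}(\tau),\\
\langle\hat{\mathcal F}_a,\check e_i^{(k)}\rangle-\langle\mathcal F,e_i^{(k)}\rangle&=O_{\mathcal E}(\zeta_i\tau),\\
\langle\check e_i^{(k)},\check e_i^{(k)}\rangle-\langle e_i^{(k)},e_i^{(k)}\rangle&=O_{\mathcal E}(\zeta_i^2\tau).
\end{aligned}
$$
Shrink $\mathcal E$ so that the matrices $\langle\hat{\mathcal F}_a,\hat{\mathcal F}_{a'}\rangle$ have bounded inverses. Substitution in (5) yields $\hat g_i^{(k)}-g_{ik}^\circ=O_{\mathcal E}(\zeta_i\tau)$ and $\hat d_i^{(k)}-d_{ik}^\circ=O_{\mathcal E}(\zeta_i^2\tau)$. The second bound follows. □

The next proposition is the only place where (8) is used.

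**Proposition 1.** *Under the assumptions of Theorem 1 and the normalization of Lemma 3, there is a matrix $B=O_\psi(\epsilon_T)$ such that, for every $k$,*
$$
\big|\hat R_k-n^{-1}Y_{\check\beta}^{(k)\top}H-F^{(k)}B^\top\big|_\dagger=O_{\mathcal E}(\tau).
$$

**Proof.** By (6),
$$
\hat R_k-n^{-1}Y_{\check\beta}^{(k)\top}H=\frac1n\sum_i\big\{\check e_i^{(k)}(\hat h_i^{(k)}-h_i)^\top+\check e_i^{(L)}(\hat h_i^{(1)}-\hat h_i^{(L)})^\top\big\}.
$$
First replace $\check e_i$ by $e_i$, and then each $\hat h_i^{(j)}$ by $h_{ij}^\circ$. By (20) and Lemmas 1 and 3, each replacement changes the $i$th summand by $O_{\mathcal E}(\zeta_i^4\tau)$ in $|\cdot|_\dagger$. The average changes by $O_{\mathcal E}(\tau)$. We are left with
$$
F^{(k)}B_k^\top+F^{(L)}(B_1-B_L)^\top+\frac1n\sum_i\xi_{ik},\tag{21}
$$
where
$$
B_k=\frac1n\sum_i(h_{ik}^\circ-h_i)g_i^\top,\qquad\xi_{ik}=u_i^{(k)}(h_{ik}^\circ-h_i)^\top+u_i^{(L)}(h_{i1}^\circ-h_{iL}^\circ)^\top .
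$$
Given $F$, the subjects are independent, and the law of $(u_i^{(k)},h_{ik}^\circ)$ does not depend on $k$. Hence $B=\mathrm E(B_k\mid F)$ does not depend on $k$, and $B=O_\psi(\epsilon_T)$. By (17), $B_k-B=O_\psi(\tau)$. The first two terms of (21) thus equal $F^{(k)}B^\top$ up to $O_\psi(\tau)$ in $|\cdot|_\dagger$.

It remains to show that $n^{-1}\sum_i\xi_{ik}$ has scale $\tau$. Fix a unit vector $w$. Since $w^\top\xi_{ik}=O_\psi(\zeta_i\epsilon_T)$, (17) gives
$$
\frac1n\sum_i\{w^\top\xi_{ik}-\mathrm E(w^\top\xi_{ik}\mid F)\}=O_\psi(\tau).
$$
The conditional means of the two within-block products cancel, so
$$
\mathrm E(w^\top\xi_{ik}\mid F)=\mathrm E\{w^\top u_i^{(L)}(h_{i1}^\circ-h_i)^\top\mid F\}.
$$
Given $F$, this is a covariance between functions of the first and last blocks of $u_i$. For $T\ge L^2$, their distance is $(L-2)m+1\ge(1-3/L)T$. Apply the covariance inequality in (18) with $q=4/\eta$. By Jensen's inequality, the conditional $L^q$ norm of $h_{i1}^\circ-h_i$ is $O_\psi(\zeta_i\epsilon_T)$. By the choice of $L$ and (8), the mixing factor is at most
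$$
\exp\{-C_1(1-\eta/2)^2T^r\}\le\exp\{-C_1(1-\eta)T^r\}\le n^{-1/2}.
$$
Each conditional mean is therefore $O_\psi(\zeta_i\tau)$, and their average is $O_\psi(\tau)$. □

We next construct the processes used in Theorem 3. The positivity argument is the induction familiar from the local lemma and from finitely dependent hard-core processes [11,20].

**Lemma 4.** *For $\theta\in[\theta_0,1-\theta_0]$ and $|\beta|\le cT^{-2}$, there is a strictly stationary law $Q_{\theta,\beta}$ for a sequence $v_t\in\{-1,0,1\}$ with the following properties.*

(i) *$\mathrm Ev_t=\beta$ and $T\operatorname{Var}(\bar v)=\theta+O(T\beta^2)$. If $\beta=0$, the $v_t$ are i.i.d. with variance $\theta$.*

(ii) *$\rho(h)\le CT^2|\beta|$ for $h\ge1$, and $\rho(h)=0$ for $h\ge T$.*

(iii) *Let $q_\beta$ be the mass function of $(v_1,\dots,v_T)$ when $\theta$ is uniform on $[\theta_0,1-\theta_0]$. Uniformly in $v$,*
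$$
q_\beta(v)/q_0(v)=1+2\beta\sum_{t=1}^Tv_t+O(T^4\beta^2).
$$

**Proof.** Let $p_{\theta,\beta}(\pm1)=(\theta\pm\beta)/2$ and $p_{\theta,\beta}(0)=1-\theta$. Define
$$
\varphi(\theta)=(\theta-\theta_0)(1-\theta_0-\theta),\qquad\omega=\frac{\varphi(\theta)}{\theta^2(1-\theta)},
$$
$$
\chi(x,x')=\beta\omega\{(x-\beta)(x'^2-\theta)+(x'-\beta)(x^2-\theta)\}.
$$
The kernel $\chi$ is symmetric and has mean zero in each argument under $p_{\theta,\beta}$. Put $\chi_0=\max|\chi|\le C|\beta|$. For a finite set $A$ of integers, let
$$
\Lambda_A(v)=\sum_{\mathcal M}\prod_{\{s,t\}\in\mathcal M}\chi(v_s,v_t).
$$
The sum is over all collections $\mathcal M$ of disjoint pairs in $A$ with $0<|s-t|<T$, and the empty collection contributes one. For $t\in A$,
$$
\Lambda_A=\Lambda_{A\setminus\{t\}}+\sum_{s\in A:\,0<|s-t|<T}\chi(v_s,v_t)\Lambda_{A\setminus\{s,t\}}.\tag{22}
$$
We claim that
$$
\Lambda_A\ge\Lambda_{A\setminus\{t\}}/2>0.\tag{23}
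$$
By induction on $|A|$, the sum in (22) is at most $4T\chi_0\Lambda_{A\setminus\{t\}}$ in absolute value. This proves (23), since $4T\chi_0\le1/2$ for small $c$.

By (22), averaging $\Lambda_A$ over $v_t$ gives $\Lambda_{A\setminus\{t\}}$. Thus the functions $\Lambda_A(v)\prod_{t\in A}p_{\theta,\beta}(v_t)$ form a consistent, shift-invariant family of mass functions. Kolmogorov's extension theorem defines $Q_{\theta,\beta}$.

(i) The marginal law is $p_{\theta,\beta}$, with mean $\beta$ and variance $\theta-\beta^2$. For $0<|s-t|<T$,
$$
\operatorname{Cov}(v_s,v_t)=2\beta^2\omega(\theta-\beta^2)(1-\theta)=O(\beta^2).
$$
If $\beta=0$, then $\chi=0$ and the coordinates are independent.

(ii) Take finite sets $A\subset(-\infty,0]$ and $A'\subset[h,\infty)$. At most $T^2$ admissible pairs join them, and none do if $h\ge T$. Group the terms of $\Lambda_{A\cup A'}$ by their joining pairs, and apply (23) to each deleted endpoint. This gives
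$$
\Big|\frac{\Lambda_{A\cup A'}}{\Lambda_A\Lambda_{A'}}-1\Big|\le(1+4\chi_0)^{T^2}-1\le CT^2|\beta|,
$$
and the left side is zero for $h\ge T$. The quotient is the density of the joint law with respect to the product of its two marginals. The bound therefore applies to the correlation of any functions of the two sets of coordinates. It extends to the whole past and future by $L^2$ approximation.

(iii) On $\{1,\dots,T\}$, the mass function of $Q_{\theta,\beta}$ is
$$
\prod_tp_{\theta,0}(v_t)\,\Big[1+\beta\sum_tv_t\Big\{\frac1\theta+\omega\sum_{s\ne t}(v_s^2-\theta)\Big\}+O(T^4\beta^2)\Big],
$$
uniformly in $v$ and $\theta$. Put $\pi_t(\theta)=\prod_{s\ne t}p_{\theta,0}(v_s)$. Then
$$
v_tp_{\theta,0}(v_t)=\frac{\theta v_t}2,\qquad\pi_t'=\pi_t\sum_{s\ne t}\frac{v_s^2-\theta}{\theta(1-\theta)}.
$$
The $t$th linear term is thus $\beta v_t(\pi_t+\varphi\pi_t')/2$. The function $\varphi$ vanishes at both endpoints, and $\varphi'=1-2\theta$. Integration by parts gives
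$$
\frac{\beta v_t}2\int(\pi_t+\varphi\pi_t')\,d\theta=\beta v_t\int\theta\pi_t\,d\theta=2\beta v_t\int\prod_sp_{\theta,0}(v_s)\,d\theta .
$$
Sum over $t$ and normalize. □

### 6.3. The preliminary estimator

**Proposition 2.** *Under Conditions 1 and 2, $\check\beta-\beta=O_{\mathcal E}\{(nT)^{-1/2}\}$.*

**Proof.** The projection $P=P_Z+P_0$ has bounded rank. By Lemma 1(i),
$$
\Xi=1+\sqrt T\|\bar f\|+\sqrt T\|P\bar u\|+T^{-1/2}\|PU\|_{\mathbb F}=O_\psi(1).
$$
We may assume that on $\mathcal E$, $\Xi\le(n\wedge T)^{1/4}$ and $I/2\preceq F^\top F/T\preceq2I$.

Let $\|b-\beta\|\le c_2$ for a small constant $c_2$, and put $N_0=U+\mathbb Z(\beta-b)$. Then
$$
\|PN_0\|\le\sqrt T\,\Xi+C\sqrt{nT}\,\|b-\beta\|,
$$
so Lemma 2 applies with $a=0$. It gives
$$
F^\top(I-\Pi_b)=-(\Gamma^\top G)^{-1}\Gamma^\top N_0(I-\Pi_b).
$$
Put $A_b=\bar Z^+\{I-G(\Gamma^\top G)^{-1}\Gamma^\top\}$. Since $\Gamma=P_0\Gamma$, we have $A_b\bar Z=I$, $A_b=A_bP$ and $\|A_b\|\le C/\sqrt n$. The image $b^+$ of $b$ under (4) therefore satisfies
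$$
b^+-\beta=A_b\bar u-T^{-1}A_bN_0\Pi_b\mathbf 1 .
$$
The singular value bound in Lemma 2 and $P_0\bar Z=0$ give
$$
\|\Pi_b\mathbf 1\|\le\frac{C\|P_0Y_b\mathbf 1\|}{\sqrt{nT}}=C\sqrt{T/n}\,\|P_0(G\bar f+\bar u)\|\le C\Xi .
$$
Consequently, on $\mathcal E$ and simultaneously for all such $b$,
$$
\|b^+-\beta\|\le\frac{C\Xi^2}{\sqrt{nT}}+\frac{C\Xi}{\sqrt T}\|b-\beta\|\le\frac{C\Xi^2}{\sqrt{nT}}+\frac12\|b-\beta\|\le c_2 .
$$
The starting value satisfies $\|\hat\beta^{\rm OLS}-\beta\|\le C\Xi/\sqrt T\le c_2$. After $\lceil\log_2n\rceil$ updates, the error is at most $C\Xi^2/\sqrt{nT}$. □

## References

[1] J. Bai, S.H. Choi, Y. Liao, Feasible generalized least squares for panel data with cross-sectional and serial correlations, Empir. Econ. 60 (2021) 309–326; arXiv:1910.09004.

[2] J. Bai, Y. Liao, Statistical inferences using large estimated covariances for panel data and factor models, arXiv:1307.2662.

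[3] R.C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107–144.

[4] Q. Chen, N. Roussanov, X. Wang, Semiparametric conditional factor models: estimation and inference, arXiv:2112.07121.

[5] G. Connor, O. Linton, Semiparametric estimation of a characteristic-based factor model of common stock returns, J. Empir. Financ. 14 (2007) 694–717.

[6] G. Dhaene, K. Jochmans, Split-panel jackknife estimation of fixed-effect models, Rev. Econ. Stud. 82 (2015) 991–1030.

[7] P. Doukhan, Mixing: Properties and Examples, Springer, New York, 1994.

[8] P. Erdős, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945) 898–902.

[9] J. Fan, Y. Liao, W. Wang, Projected principal component analysis in factor models, Ann. Statist. 44 (2016) 219–254.

[10] E. Guerre, Y. Wang, Aggregating many estimators using estimated weights, 2026, arXiv:2609.19415.

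[11] A.E. Holroyd, T.M. Liggett, Finitely dependent coloring, Forum Math. Pi 4 (2016) e9.

[12] G. Keilbar, J.M. Rodriguez-Poo, A. Soberon, W. Wang, A projection based approach for interactive fixed effects panel data models, arXiv:2201.11482.

[13] A.N. Kolmogorov, Yu.A. Rozanov, On strong mixing conditions for stationary Gaussian processes, Theory Probab. Appl. 5 (1960) 204–208.

[14] A. Madansky, Instrumental variables in factor analysis, Psychometrika 29 (1964) 105–113.

[15] D.L. McLeish, A maximal inequality and dependent strong laws, Ann. Probab. 3 (1975) 829–839.

[16] J. Neyman, E.L. Scott, Consistent estimates based on partially consistent observations, Econometrica 16 (1948) 1–32.

[17] D.N. Politis, J.P. Romano, Bias-corrected nonparametric spectral estimation, J. Time Series Anal. 16 (1995) 67–103.

[18] E. Rio, Moment inequalities for sums of dependent random variables under projective conditions, J. Theoret. Probab. 22 (2009) 146–163.

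[19] V. Semenova, M. Goldman, V. Chernozhukov, M. Taddy, Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence, Quant. Econ. 14 (2023) 471–510.

[20] J.B. Shearer, On a problem of Spencer, Combinatorica 5 (1985) 241–245.

[21] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

[22] L. Zhang, W. Zhou, H. Wang, A semiparametric latent factor model for large scale temporal data with heteroscedasticity, J. Multivariate Anal. 186 (2021) 104786.
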